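# Model Classes for Inference: Undecidability of Universality and Failure of Dichotomy for Pairwise Factor Graphs

Claude

*Autonomous unpublished manuscript*

We ask whether the classes of factor graphs generated by a finite set of factors can be classified by their power for approximate inference, as they have been for satisfaction, optimization, and exact counting. We show that they cannot. No algorithm decides whether such a class simulates all discrete models to arbitrary accuracy, or even separates the classes that do from those with a deterministic polynomial-time approximation scheme. Moreover, every efficiently verifiable search problem with at most one solution per input is polynomial-time equivalent to approximate inference in some class. In one class, approximate inference is exactly as hard as factoring integers, and if factoring is hard, infinitely many levels of difficulty occur. These results hold for pairwise factors with entries 0 and 1, both on arbitrary graphs and on planar graphs of degree at most three.

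## 1 Introduction

Inference algorithms are usually designed for a restricted class of models, so it is important to know what a restriction gives up. Eaton and Ghahramani (2013) made this question precise. They called a class universal if marginal inference in every discrete factor graph can be translated into it, query by query, and almost universal if this can be done in a limit. They then settled the status of the binary, pairwise, and planar classes and their intersections, one construction at a time.

A general question lies behind these cases. Given a finite list of permitted factors, can we tell whether the models built from them are fully general? If they are not, how hard is inference in them? The corresponding questions for satisfaction, optimization, and exact counting have led to celebrated dichotomy theorems. For approximate inference, the known theorems cover special families, and they point toward a classification with a few levels of difficulty.

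We prove that no such classification exists in general.

1. **Universality is undecidable.** From any Turing machine we compute a finite set of factors. If the machine halts, the set is almost universal and approximate inference is NP-hard. Otherwise the set is not almost universal, and approximate inference takes deterministic polynomial time (theorem 10).
2. **Every search problem with unique solutions occurs.** Each such problem, if efficiently verifiable, is polynomial-time equivalent to approximate inference over some finite set of factors (theorem 11). Integer factoring is an example (corollary 12).
3. **There is no dichotomy.** If even one of those search problems is hard, infinitely many inequivalent levels lie strictly between tractable and NP-hard (theorem 13).

The first two statements use no complexity assumption.

All three come from one construction. Our models have an idle phase, in which inference is trivial, and an active phase, which checks a computation. The obstacle is that a set of factors has no control over the graphs on which it is used. One miswired connection may give a computation exponentially many spurious solutions, while the penalty we can impose for it is only a constant factor. We overcome this by giving each cell of the computation a private copy of the whole computation. A flaw then releases only a bounded amount of freedom, and the penalty pays for it.

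Section 2 reviews earlier classifications and fixes terminology. Section 3.1 states the main theorem, sections 3.2 to 3.7 prove it, and section 3.8 derives the three results above.

## 2 Fundamentals

### 2.1 Theory of Classification

A finite set of permitted factors is called a *language*. We review what is known about languages in each of the three frameworks that Eaton and Ghahramani compared.

**2.1.1 Satisfaction Framework.** Schaefer (1978) showed that satisfiability over a Boolean language is in P or NP-complete. Feder and Vardi (1998) conjectured the same for every finite domain, and Bulatov (2017) and Zhuk (2020) proved it. The relations that a language can express with auxiliary variables are characterized by its polymorphisms (Geiger, 1968), which makes expressibility decidable. The median property, which Eaton and Ghahramani used to show that binary pairwise graphs are not universal, is an instance of this theory.

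**2.1.2 Optimization Framework.** Weighted polymorphisms play the same role for minimization (Cohen, Cooper, Creed, Jeavons, & Živný, 2013). Together with the satisfaction dichotomy, the theorem of Kolmogorov, Krokhin, and Rolínek (2017) shows that exact optimization over any language is in P or NP-hard.

**2.1.3 Inference Framework.** Counting solutions exactly is in polynomial time or #P-complete (Bulatov, 2013), and one can decide which (Dyer & Richerby, 2013).

For approximate counting a third level appears, represented by the problem #BIS of counting independent sets in bipartite graphs (Dyer, Goldberg, Greenhill, & Jerrum, 2004). Every language of Boolean relations is tractable, equivalent to #BIS, or NP-hard (Dyer, Goldberg, & Jerrum, 2010). The same trichotomy holds for pairwise factors on any domain if arbitrary unary factors are also allowed (Chen et al., 2015). For a single symmetric relation with no trivial connected component, approximation is at least as hard as #BIS (Galanis, Goldberg, & Jerrum, 2016).

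On the side of expressive power, Bulatov, Dyer, Goldberg, Jerrum, and McQuillan (2013) developed a theory of expressibility in a limit. De las Cuevas and Cubitt (2016) and Reinhart, Engel, and De les Coves (2024) characterized universal spin models, under a related notion of simulation, by the existence of suitable reductions and gadgets. To our knowledge, both the existence of a general classification and its decidability have remained open.

**2.1.4 Discussion.** Intermediate problems are known in NP (Ladner, 1975), among approximation problems for arbitrary #P functions (Bordewich, 2011), and among constraint problems on infinite domains (Bodirsky & Grohe, 2008). These results allow enough freedom to restrict the set of meaningful inputs, which a finite language appears to lack.

We use several existing ideas. A trivial component of the domain can hide a hard one from an approximation algorithm (Goldberg, Kelk, & Paterson, 2004). Cubitt, Perez-Garcia, and Wolf (2015) let a halting computation decide which of two sectors of a Hamiltonian prevails, on a prescribed lattice. Counting faces with a large number of colors is familiar from 't Hooft (1974). We also use the tableau of Cook (1971) and Ladner's diagonalization. The new step is to keep the two phases in exact balance on the intended graphs while bounding the active phase on every other graph.

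### 2.2 Definitions

A *language* Γ is a finite set of nonnegative rational-valued functions on a finite domain D. A *graph over* Γ has finitely many variables and factors. Each factor is a member of Γ applied to a tuple of variables, which need not be distinct. We write

$$Z(G)=\sum_x\prod_\alpha\psi_\alpha(x_\alpha),\qquad P_G(x)=\frac1{Z(G)}\prod_\alpha\psi_\alpha(x_\alpha),\tag{2.1}$$

the second expression being defined when Z(G) > 0. A factor with entries 0 and 1 is a *relation*, and an assignment satisfying all the relations of a graph is a *solution*. A *partial assignment* (PA) fixes the values of some of the variables.

*Approximate inference* over Γ refers to either of two problems. In each, the input includes a graph G over Γ and an integer 1/ε written in unary.

- Estimate Z(G) to within a factor 1 ± ε.
- Given also a PA, and assuming Z(G) > 0, estimate its probability to within ±ε.

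Each of our results holds for each problem separately. We call Γ *tractable* if the problem has a bounded-error randomized polynomial-time algorithm. For the first problem, this is the usual notion of a fully polynomial randomized approximation scheme.

Reductions between computational problems are polynomial-time Turing reductions, deterministic unless we say otherwise. They must succeed whichever admissible estimates the oracle returns.

Our domains are disjoint unions of *sorts*, and each argument of each relation accepts values of one sort only. If a graph uses a variable with two different sorts, then Z = 0. A variable in no factor is uniform and contributes a factor |D|. Both cases are recognized immediately, so we assume from now on that every variable comes with a sort and ranges over that sort.

## 3 Theory

### 3.1 Definition of Universality

Eaton and Ghahramani (2013, definition 10) take limits by varying the parameters of a fixed graph. A finite language has no parameters to vary, so we let the graph grow.

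**Definition 1.** *A language Γ is "almost universal" if the following holds for every discrete factor graph P with rational entries and positive partition function, and every ε > 0. There are a graph G over Γ and a containment-preserving map F from PAs of P to PAs of G such that*

$$|P_G(F(x_r))-P(x_r)|\le\varepsilon\quad\text{for every PA }x_r.\tag{3.1}$$

*It is "efficiently almost universal" if G and F can be computed in time polynomial in log(1/ε) and the bit length of P.*

We prove the efficient property in the positive case and refute the weaker one in the negative case. Our results therefore do not depend on which is adopted.

**Definition 2.** *A "verifier" is a polynomial-time predicate V(ξ, w) on binary strings that accepts only when |w| is bounded by a fixed polynomial in |ξ|. An accepted w is a "witness" for ξ, and W(ξ) is the number of witnesses. The verifier is "unambiguous" if W(ξ) ≤ 1 for all ξ. Its "search problem" is then to output the witness for ξ or report that there is none.*

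The decision problems defined by unambiguous verifiers form the class UP (Valiant, 1976).

**Theorem 3.** *From a program for a verifier V, one can compute a language $\Gamma_V$ of pairwise relations with the following properties.*

1. *From ξ one can compute in polynomial time a graph $G_\xi$ over $\Gamma_V$ and a positive integer $N_\xi$ such that*
$$Z(G_\xi)=N_\xi\,(1+W(\xi)).\tag{3.2}$$
*A designated variable of $G_\xi$ lies in a designated set of values with probability W(ξ)/(1 + W(ξ)).*
2. *If V is unambiguous, then approximate inference over $\Gamma_V$ reduces to the search problem of V, and $\Gamma_V$ is not almost universal.*
3. *If V is ambiguous, then $\Gamma_V$ is efficiently almost universal, and approximate inference over $\Gamma_V$ is NP-hard.*

*The graphs constructed in parts 1 and 3 can be taken to be planar with maximum degree three.*

### 3.2 Tableaux

We use the letters ⊢, ⊣, 0, 1, and □. A word is *framed* if it begins with ⊢, ends with ⊣, and contains neither letter elsewhere.

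A *tile system* consists of a finite set T, relations H, U ⊆ T × T, and a subset $T_{a,b}\subseteq T$ for each pair of letters. A *tiling* of a pair (σ, ρ) of framed words puts a tile from $T_{\sigma_i,\rho_j}$ at each position (i, j). The tiles at (i, j) and (i + 1, j) must satisfy H, and those at (i, j) and (i, j + 1) must satisfy U.

**Lemma 4.** *From V one can compute a tile system with the following properties.*

1. *The pair (σ, ρ) has no tiling unless σ = ⊢ξ□⋯□⊣ for a binary string ξ. In that case its tilings map injectively to the witnesses for ξ. Given σ, ρ, and a witness, one can find the corresponding tiling, or determine that there is none, in polynomial time.*
2. *From ξ one can compute in polynomial time such a pair, with both lengths at least three, that has exactly W(ξ) tilings.*

**Proof.** Consider a deterministic one-tape machine whose ith square initially holds $(\sigma_i,b_i)$, where b is a binary string. Its head starts at ⊢ and never passes either end marker. It checks that σ has the stated form and that b = w10⋯0 for some w, and then evaluates V(ξ, w). It rejects if it runs out of space. After accepting or rejecting, it repeats its configuration forever.

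Write configurations with the state attached to the scanned square. A tile is a window of three consecutive symbols, with a fixed dummy symbol beyond the end markers. The relation H says that neighboring windows overlap consistently. The relation U says that the middle symbol of the upper window is the one that the machine produces from the lower window. The sets $T_{a,b}$ enforce the dummy symbols, require the first row to be an initial configuration for σ, and forbid nonaccepting states in the last row.

Tilings then correspond exactly to the strings b accepted within |ρ| − 1 steps. Distinct accepted strings give distinct witnesses, and simulation recovers a tiling from its witness. For part 2, pad both words to a sufficiently large polynomial length. ∎

### 3.3 Planar Graphs of Bounded Degree

We deal with topology first. Given a language Γ of pairwise relations, form Γ⁺ by adding

- a sort of ordered pairs for every two sorts of Γ;
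- the two projection relations from each pair sort to its coordinate sorts;
- the equality relation on every sort.

**Lemma 5.** *A graph over Γ⁺ can be converted in polynomial time to a graph over Γ. A graph over Γ can be converted in polynomial time to a planar graph over Γ⁺ of maximum degree three. Each conversion gives a bijection between solutions, under which a PA of the input becomes a PA of the output or an impossible event.*

**Proof.** For the first conversion, replace each pair variable by its two coordinates. All the added relations become equalities between ordinary variables, which we merge.

The second conversion is that of Eaton and Ghahramani (2013, theorems 5 and 16). Draw the graph with polynomially many crossings, each involving two edges. For an edge (u, v), put a copy of u on each segment into which the crossings divide it. Join the first copy to u by equality, and apply the original relation to the last copy and v. At each crossing, put a pair variable joined by projections to the four adjacent copies. Finally, replace each variable of degree greater than three by a path of equal copies, respecting the cyclic order of its edges. Every new variable is determined by the old ones. ∎

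It remains to construct a language Γ that satisfies theorem 3 apart from its last sentence. We then take $\Gamma_V=\Gamma^+$.

### 3.4 The Language

Fix the tile system of lemma 4, write [k] = {1, …, k}, and put

$$t=\max(|T|,4),\qquad K=(2t)^{20},\qquad M=2tK^4.\tag{3.3}$$

**Labels.** A *label* is a letter together with a *sign* in {−, 0, +}. An ordered pair of labels is a *wrap* if its letters are ⊣ and ⊢, in that order. It is a *step* if its first letter is not ⊣, its second letter is not ⊢, and its signs are

$$(-,-),\quad(-,0),\quad(0,+),\quad\text{or}\quad(+,+).\tag{3.4}$$

**Sorts.** There is a sort of *bits*, a sort of *gates*, and a sort of *cells* for each choice of a column label and a row label. A cell is *marked* if both of its signs are 0. Every cell has four *duties*, called east, west, north, and south. An unmarked cell has a fifth, called tie.

**Values.** Each sort is the disjoint union of its *idle* and *active* values.

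| Sort | Idle values | Active values |
|---|---|---|
| Cell with column letter a and row letter b | an element of [K], and a number $s_d\in[M]$ for each duty d | a tile in $T_{a,b}$, and four corner colors NE, NW, SE, SW in [K] |
| Bit | an element of [8] | 0 or 1 |
| Gate | an element of [8] | one of the four triples (y, z, NAND(y, z)) |

**Relations.** Every relation requires its two arguments u and v to be both idle or both active. The further conditions are as follows.

| Relation | If both are idle | If both are active |
|---|---|---|
| Horizontal | $s_{\rm east}(u)=s_{\rm west}(v)=1$ | NE(u) = NW(v) and SE(u) = SW(v); for a step, the tiles satisfy H |
| Vertical | $s_{\rm north}(u)=s_{\rm south}(v)=1$ | NW(u) = SW(v) and NE(u) = SE(v); for a step, the tiles satisfy U |
| Tie | $s_{\rm tie}(u)=1$ | u and v have the same tile |
| Wire k, for k = 1, 2, 3 | none | v is the kth entry of u |
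| Link | none | none |

There is a horizontal relation for each ordered pair of cell sorts whose row labels agree and whose column labels form a step or a wrap. There is a vertical relation for each pair whose column labels agree and whose row labels form a step or a wrap. Ties go from any unmarked cell sort to any marked one. Wires go from gates to bits. Links exist between any two sorts.

In a horizontal factor, v is an *eastern neighbor* of u, and u is a *western neighbor* of v. Vertical factors define northern and southern neighbors in the same way. A duty d of a cell is *met* if some factor imposes $s_d=1$ on that cell.

Let G be a connected graph over Γ with n cells, m unmet duties, and p bits and gates. In any solution, either all variables are idle or all are active. The idle conditions only fix certain coordinates to 1, so the number of idle solutions is

$$Z_{\rm idle}=K^nM^m8^p.\tag{3.5}$$

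The color equalities partition the 4n corners into *classes*. Let κ be the number of classes. Let S be the number of ways to choose tiles, and active values for the bits and gates, that satisfy the remaining active conditions. The number of active solutions is

$$Z_{\rm act}=K^\kappa S.\tag{3.6}$$

### 3.5 The Intended Graphs

**Lemma 6.** *From ξ one can compute in polynomial time a connected graph $G_\xi$ over Γ, consisting of n cells, with $Z_{\rm idle}=K^n$ and $Z_{\rm act}=K^nW(\xi)$.*

**Proof.** Take (σ, ρ) from part 2 of lemma 4. For each position (i₀, j₀), make a separate |σ| × |ρ| torus of cells, joined by horizontal and vertical factors. In this torus, the cell at (i, j) has column label $(\sigma_i,\operatorname{sign}(i-i_0))$ and row label $(\rho_j,\operatorname{sign}(j-j_0))$. The factors that close up the torus are wraps, and the others are steps. Its only marked cell is at (i₀, j₀).

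Thus each position is marked in exactly one torus. Tie every unmarked cell to the marked cell with the same position. The resulting graph is connected and has no unmet duty, so $Z_{\rm idle}=K^n$.

The corner classes are the faces of the tori, so κ = n. The ties force all the tori to carry the same tiles. Since wraps impose no condition on tiles, S is the number of tilings of (σ, ρ), which is W(ξ). ∎

### 3.6 Arbitrary Graphs

Now let G be any connected graph over Γ. Call a cell *complete* if all its duties are met. Call a corner class *regular* if it has exactly four corners, all belonging to complete cells. Call a cell *regular* if its four corners lie in regular classes.

Let q be the number of corners in irregular classes. There are at most q irregular cells. The *defect* of G is

$$\delta=q+m+p.\tag{3.7}$$

It depends only on the graph and can be computed in polynomial time.

**Lemma 7.** *We have κ ≤ n − q/20 + 4m. Moreover, every regular cell u has the following properties.*

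1. *It has exactly one neighbor in each direction, and it is that neighbor's only neighbor in the opposite direction.*
2. *Moving east and then north from u leads to the same unique cell as moving north and then east. The same holds with west in place of east.*

**Proof.** Consider a class whose corners all belong to complete cells. Each NE corner in it is identified with the NW corner of an eastern neighbor. Likewise each NW corner is identified with an SW corner, each SW corner with an SE corner, and each SE corner with an NE corner. So the class contains all four kinds of corner. If it is regular, it has one of each kind. If it is irregular, it has at least five corners.

At most 4m classes contain a corner of an incomplete cell. Hence

$$\kappa\le\frac{4n-q}{4}+\frac q5+4m=n-\frac q{20}+4m.\tag{3.8}$$

Let u be regular, and consider the class of NE(u). It contains the NW corner of every eastern neighbor of u, so there is exactly one such neighbor, v. It contains the NE corner of every western neighbor of v, so u is the only one. The other directions are symmetric, which gives property 1.

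Let z be the northern neighbor of u. Both v and z have a corner in this class, so both are complete. Every northern neighbor of v and every eastern neighbor of z has its SW corner in the class. These neighbors exist, and the class has only one SW corner, so they coincide. The class of NW(u) gives the westward statement. ∎

The next lemma limits the damage that a flaw can do.

**Lemma 8.** *In polynomial time, one can designate all but at most q of the marked cells as "good," and find for each good cell o a pair (σ, ρ) of framed words and a position in it, with the following property. In every active solution, the tile of o is the tile at that position in some tiling of (σ, ρ).*

**Proof.** We explore G from each marked cell o. Walk north from o until the row letter is ⊣, and south from o until the row letter is ⊢. The cells visited, including o, form the *spine*. From each spine cell, walk east until the column letter is ⊣, and west until the column letter is ⊢. Abandon the exploration as soon as it reaches an irregular cell, which may be o itself. Call o good if this never happens.

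Every move starts at a regular cell, so it is uniquely defined. By the stopping rules, it uses a step and never a wrap. Horizontal moves preserve row labels, and vertical moves preserve column labels. By equation 3.4, the signs of a cell therefore tell us how it was reached:

- column sign + or − means that the last move was east or west, respectively;
- column sign 0 with row sign + or − means that the last move was north or south, respectively;
- two zero signs mean that the cell is o.

By property 1 of lemma 7, the last move can be reversed in only one way. This is true even if the cell reached is irregular. So any cell reached determines its entire path back to o.

Two things follow. First, no walk visits a cell twice, so the exploration ends in polynomial time. Second, no cell is reached from two different marked cells. Each marked cell that is not good thus reaches its own irregular cell, and there are at most q of these.

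Suppose that o is good. Let γ(i, j) be the cell reached by j moves north followed by i moves east, with negative numbers meaning south and west. For consecutive spine positions j and j + 1, we claim that the two rows have the same extent and that γ(i, j + 1) is the northern neighbor of γ(i, j).

The neighbor relation holds at i = 0. If it holds at some i ≥ 0, then the two cells have the same column label, so the two eastward walks either both stop or both continue. If they continue, property 2 of lemma 7 gives the relation at i + 1. The westward induction is the same.

Hence γ is defined on a rectangle. Its column letters and row letters form framed words σ and ρ, and adjacent positions are joined by step factors. In any active solution, the tiles of the cells γ(i, j) form a tiling of (σ, ρ). ∎

**Proposition 9.** *If V is unambiguous, then every connected graph over Γ satisfies*

$$Z_{\rm act}\le2^{-\delta}Z_{\rm idle}.\tag{3.9}$$

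*Given an oracle for the search problem of V, the S choices counted in equation 3.6 can be listed in time $t^\delta\operatorname{poly}(|G|)$.*

**Proof.** By lemma 4, each pair of framed words has at most one tiling. With one oracle call we can find it or learn that it does not exist. By lemma 8, each good cell therefore has at most one possible tile, which we can compute.

At most q marked cells are not good, and at most m unmarked cells have no tie. Once their tiles are chosen, the ties determine all the remaining tiles. Each bit or gate has at most four active values. This leaves at most $t^{q+m}4^p\le t^\delta$ candidates, each of which we can check.

Equations 3.3, 3.5, 3.6, and 3.8 now give

$$\frac{Z_{\rm act}}{Z_{\rm idle}}\le\frac{K^{-q/20+4m}\,t^{q+m}\,4^p}{M^m\,8^p}=\left(\frac{t}{K^{1/20}}\right)^{q}\left(\frac{tK^4}{M}\right)^{m}2^{-p}=2^{-\delta}.\qquad∎$$

### 3.7 Proof of the Main Theorem

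**Part 1.** Use lemma 6 with $N_\xi=K^n$. Any cell is active with probability W(ξ)/(1 + W(ξ)).

**Part 2.** Suppose that the input has c connected components, and put ε′ = ε/c. Both Z and the probability of a PA are products over components. It therefore suffices to handle each component with error ε′, using an underestimate in the case of Z. Compute the defect δ of the component.

If $2^{-\delta}\le\varepsilon'$, discard the active solutions. By equation 3.9, this reduces Z by a fraction at most ε′ and changes any probability by at most ε′. The idle solutions form a product set, so we can count those consistent with a PA exactly.

Otherwise $t^\delta\le(1/\varepsilon')^{\log_2t}$. Proposition 9 then lists the valid choices of tiles, bits, and gates in polynomial time. A PA either contradicts the color equalities or fixes the colors of some classes, each remaining class contributing a factor K. So we can count the active solutions consistent with the PA exactly as well. This completes the reduction.

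To refute almost universality, consider one variable in any graph with Z > 0. Its active values have total probability at most 1/2, by equation 3.9. Each idle value has probability at most 1/8, because its coordinate in [K] or [8] is unconstrained. So every nonempty PA has probability at most 1/2, while the empty PA has probability 1. By lemma 5, this also holds over Γ⁺. A model with a PA of probability 3/4 therefore violates equation 3.1 for every ε < 1/4.

**Part 3.** Fix an input with W₀ ≥ 2 witnesses. Let G₀ be its graph from lemma 6, with n₀ cells. This graph depends only on V.

Let C be any circuit of NAND gates, and let #C be the number of inputs it accepts. Represent C using bits, gates, and wires. Force its output bit y to equal 1 in active solutions by adding a bit y′ and the gates y′ = NAND(y, y) and y = NAND(y, y′). Let p be the total number of bits and gates. Add k copies of G₀, and link y to every other variable. The resulting graph is connected, and

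$$Z_{\rm idle}=K^{kn_0}\,8^p,\qquad Z_{\rm act}=K^{kn_0}\,W_0^k\,\#C.\tag{3.10}$$

Conditioned on being active, the input bits are uniform over the accepted inputs.

Take k = 3p + 2. Then $Z/Z_{\rm idle}$ is 1 if C is unsatisfiable and at least 5 otherwise. The probability that y has the active value 1 is correspondingly 0 or at least 4/5. Both inference problems are therefore NP-hard.

Now let P be a factor graph as in definition 1. Scale its factors to have integer entries, and encode its variables in binary. Let C take as input an encoded assignment x and a binary integer $z_\alpha$ for each factor. It accepts if the encoding is valid and

$$0\le z_\alpha<\psi_\alpha(x_\alpha)\quad\text{for every }\alpha.\tag{3.11}$$

This circuit has polynomial size, and exactly $\prod_\alpha\psi_\alpha(x_\alpha)$ accepted inputs extend x. So x has distribution P in the active phase.

With k = 3p + ⌈log₂(1/ε)⌉, the idle phase has probability at most ε. Let F send a PA of P to the active bit values that encode it. This map preserves containment and satisfies equation 3.1.

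Lemma 5 transfers all three parts to $\Gamma_V=\Gamma^+$ and makes the constructed graphs planar with maximum degree three. ∎

### 3.8 Consequences

We say that a language *expresses a function in the limit* if that function is a limit of scalar multiples of marginal distributions of graphs over the language.

**Theorem 10.** *From a Turing machine one can compute a language of pairwise relations with the following properties.*

- *If the machine halts on empty input, the language is efficiently almost universal, and approximate inference over it is NP-hard.*
- *If the machine does not halt, the language is not almost universal, and approximate inference over it takes deterministic polynomial time.*

*Consequently, almost universality and expressibility in the limit are undecidable. Tractability is undecidable unless NP ⊆ BPP.*

**Proof.** Let V accept (ξ, w) when w is a single bit and the machine halts within |ξ| steps. If the machine halts, V is ambiguous. Otherwise V accepts nothing, so it is unambiguous and its search problem is trivial. Apply theorem 3.

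For expressibility, consider the unary indicator function of the active bit value 1. In the halting case it is a limit of marginals of y, by equation 3.10 with a satisfiable circuit. In the other case it is not expressed in the limit, because no value ever has probability above 1/2. ∎

**Theorem 11.** *For every unambiguous verifier V, one can compute a language of pairwise relations over which approximate inference is polynomial-time equivalent to the search problem of V. The equivalence also holds when inputs are restricted to planar graphs of maximum degree three.*

**Proof.** Let V′ take inputs (ξ, z) and accept w when V(ξ, w) holds and z is a prefix of w. Then V′ is unambiguous, and its search problem reduces to that of V. By part 2 of theorem 3, so does approximate inference over $\Gamma_{V'}$.

Conversely, part 1 lets us decide whether (ξ, z) has a witness. We must distinguish between two known values of Z in the ratio 1 : 2, or between probabilities 0 and 1/2 for a fixed set of values of one variable. In either case, constantly many queries of constant accuracy suffice. Extending z one bit at a time recovers the witness for ξ. ∎

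**Corollary 12.** *There is a language of pairwise relations over which approximate inference is polynomial-time equivalent to integer factoring. This inference problem has a polynomial-time quantum algorithm, and it is not NP-hard unless NP = coNP.*

**Proof.** Take as witness the prime factors of an integer, in nondecreasing order and in a canonical encoding. This witness is unique, and it can be checked in polynomial time because primality is in P (Agrawal, Kayal, & Saxena, 2004). Apply theorem 11.

Factoring has a polynomial-time quantum algorithm (Shor, 1997). Finally, the answers of a factoring oracle can be guessed and verified, so every decision problem that reduces to factoring lies in NP ∩ coNP. ∎

**Theorem 13.** *Suppose that UP ⊄ BPP, as is the case if factoring has no randomized polynomial-time algorithm. Then there are languages Γ₁, Γ₂, … of pairwise relations with the following properties.*

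1. *None is tractable.*
2. *For none is approximate inference NP-hard, even under randomized reductions.*
3. *Approximate inference over $\Gamma_{i+1}$ reduces to approximate inference over $\Gamma_i$, but there is no reduction in the other direction, even a randomized one.*

**Proof.** We apply the argument of Ladner (1975) to search problems. Call an unambiguous verifier *hard* if no randomized polynomial-time algorithm solves its search problem with probability at least 2/3 on every input. By assumption, a hard verifier V exists. Let f be the function defined by its search problem.

We will define a nondecreasing function g, with g(n) computable in time polynomial in n. Let V′ agree with V when g(|ξ|) is even and reject otherwise. Then V′ is unambiguous, and its search function f′ reduces to f.

Enumerate the polynomially clocked probabilistic oracle machines as R₀, R₁, …. Requirement 2i asks for an input on which $R_i$, with a trivial oracle, outputs the value of f′ with probability below 2/3. Requirement 2i + 1 asks for an input on which $R_i$, with oracle f′, outputs the value of f with probability below 2/3.

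Set g(0) = 0. To obtain g(n + 1), run n steps of a fixed exhaustive search for an input meeting requirement g(n). The search evaluates f, f′, and all probabilities by brute force. In n steps it needs only values of g that have already been computed. Set g(n + 1) = g(n) + 1 if the search succeeds, and g(n + 1) = g(n) otherwise.

Suppose that g is eventually equal to 2i. Then $R_i$ computes f′, which agrees with f on all but finitely many inputs. Suppose instead that g is eventually equal to 2i + 1. Then $R_i$ computes f from an oracle that is constant outside a finite set. Both cases contradict the hardness of V. So every requirement is met: V′ is hard, and f has no randomized reduction to f′.

Iterating gives verifiers V₁ = V′, V₂ = V₁′, and so on. Let $\Gamma_i$ be the language that theorem 11 provides for $V_i$. Properties 1 and 3 follow. If inference over some $\Gamma_i$ were NP-hard, then f, which is computable with an NP oracle, would reduce to it and hence to f′. This proves property 2. ∎

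Some assumption is necessary here, since NP ⊆ BPP would make every language tractable (see Dyer et al., 2004).

### 3.9 Summary

The behavior of the language $\Gamma_V$ is governed by the verifier V. If any input has two witnesses, the language simulates every discrete model. If none does, inference is no harder than finding witnesses, and it can be made exactly as hard.

The existing dichotomies cannot distinguish these languages from one another. Satisfaction and optimization are trivial for all of them, since every consistently sorted graph has an idle solution. Exact counting is #P-hard for all of them, by equation 3.10 with k = 0. Their differences appear only under approximation.

Of the three restrictions studied by Eaton and Ghahramani, our results respect the pairwise and planar ones. The binary restriction cannot be added for 0–1 factors, because the trichotomy of Dyer et al. (2010) then applies.

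## 4 Conclusion

We have shown that the classification of model classes by universality cannot be completed by any algorithm. If factoring is hard, their classification by difficulty of approximate inference also requires infinitely many categories. Approximate inference differs in this way from satisfaction, optimization, and exact counting.

Our construction relies on the absence of certain unary factors. Adding one that forces a bit to be active makes inference over every $\Gamma_V$ NP-hard. This shows why hypotheses such as that of Chen et al. (2015), which allows all unary factors, are more than a technical convenience.

Several questions remain open. We do not know whether a classification exists for languages that permit conditioning on every value, for weighted factors on binary variables, or for a single symmetric pairwise factor. We also do not know whether theorem 13 holds under the weaker assumption NP ⊄ BPP.
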